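# The Approximability of Ambiguous Joint Chance Constraints under Mean and Norm Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanasusanto, Roitch, Kuhn and Wiesemann showed that pessimistic joint chance constraints are conic representable under three conditions, and that exact optimization becomes NP-hard once any one of them is dropped. We determine how much tractability remains if the risk level may be exceeded by a given factor and the safety conditions by an arbitrarily small tolerance. Our ambiguity sets fix the mean and restrict the $\ell_p$-distance from it through a support bound and a piecewise linear convex dispersion bound. The factor 2 takes a single convex program. For rational $1<p<\infty$, we achieve every factor $1+\delta$ in time $L^{O(\delta^{-\max\{2,q\}})}$, where $L$ is the input length and $1/p+1/q=1$. The dimension and the number of safety conditions are unrestricted, and all three conditions may fail. For $p=\infty$ the time is $L^{O(\delta^{-2}\log L)}$. Under the exponential time hypothesis, both exponents are optimal up to constant factors, and for $p=\infty$ no polynomial-time algorithm has a factor below 2. For $p=1$, every factor below 2 is strongly NP-hard. Each lower bound holds when just one of the three conditions fails, whichever one it is.

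## 1 Introduction

A planner chooses a decision $x$ from a polytope $\mathcal X$ before a random vector $\tilde\xi\in\mathbb R^k$ is revealed. The outcome is acceptable if $m$ safety conditions $T(x)\tilde\xi<u(x)$ hold, where $T$ and $u$ are affine in $x$. If the distribution of $\tilde\xi$ is only known to lie in a set $\mathcal P$, a cautious planner with risk level $\epsilon\in(0,1)$ solves the *pessimistic joint chance constrained program*

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\qquad \inf_{\mathbb P\in\mathcal P}\mathbb P\big[T(x)\tilde\xi<u(x)\big]\ge 1-\epsilon .
\end{aligned}\tag{1}
$$

Hanasusanto et al. [11] studied (1) when $\mathcal P$ is described by a mean, a support and a dispersion bound. They found a conic reformulation under the following conditions.

- **(D′)** The dispersion function is positively homogeneous.
- **(S′)** The support is a cone.
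- **(T)** The matrix $T(x)$ does not depend on $x$.

They also proved that removing any one condition makes (1) strongly NP-hard. In their reductions, a single fractional variable changes the violation probability by a relative amount that vanishes as the instances grow. This leaves open whether the tractability result survives when a risk of $(1+\delta)\epsilon$ is acceptable.

Earlier work says little about this question. Imposing each safety condition separately loses a factor of at most $m$, by Bonferroni's inequality [17]. Conditional value-at-risk approximations can be made exact by scaling the safety conditions, but the scaling is found by local search [6, 23]. Xie and Ahmed [21] identified further convex cases, including ambiguity sets with a single moment constraint. That case does not allow a known mean alongside the dispersion bound. The same authors gave constant-factor bicriteria guarantees for covering problems [22]. Recent convex and sequential approximations are developed in [14, 20], and [15] surveys the area. We know of no earlier approximation scheme under mean and dispersion information that allows $k$ and $m$ to grow once one of the three conditions fails, apart from cases with an exact convex reformulation.

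We settle the question for *radial* ambiguity sets, whose support and dispersion conditions involve only the $\ell_p$-distance from the mean. They include a bound on the expected distance from the mean, which is the first example of (D′) given in [11]. Our contributions are as follows.

- We give an approximation scheme for $1<p<\infty$ that needs none of (D′), (S′) and (T). It solves polynomially many convex programs for each fixed accuracy. This extends to any fixed number of $\ell_p$-conditions on linear images of $\tilde\xi$ (Theorem 1).
- We prove the lower bounds in Table 1. Each holds for three separate classes of instances, which violate only (D′), only (S′) and only (T) (Theorems 2–4).
- We show unconditionally that the scheme cannot be replaced by a compact reformulation of the constraint. Under a bound on the expectation of any norm, a reformulation with factor $\rho<2$ can require $(2/\rho)^k$ convex pieces (Proposition 2).

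| Norm | Factor 2 | Time for factor $1+\delta<2$ | Lower bound |
|---|---|---|---|
| $p=1$ | one linear program | | strongly NP-hard for all $\delta<1$ |
| $1<p<\infty$ | one conic program | $L^{O(\delta^{-\max\{2,q\}})}$ | $L^{\Omega(\delta^{-\max\{2,q\}})}$ |
| $p=\infty$ | one linear program | $L^{O(\delta^{-2}\log L)}$ | $L^{\Omega(\delta^{-2}\log L)}$, and superpolynomial for all $\delta<1$ |

**Table 1.** Approximability for radial ambiguity sets in the computational model of Section 2. The last two lower bounds assume the exponential time hypothesis (ETH), and $\Omega$ refers to $\delta\to0$.

Several of our tools come from other fields. Searching over the mistakes of an online learner is an established way to learn halfspaces with a margin. The closest work in technique is that of Diakonikolas, Kane and Manurangsi [7], which follows Ben-David and Simon [4]. It treats $2\le p\le\infty$ and shows, under the stronger Gap-ETH, that $p=\infty$ is harder. There the candidate mistakes are points of a given sample. Here they must be generated from a continuum of scenarios, which we do through the duality of robust optimization [3]. Our mistake bound is a standard mirror descent estimate [8, 10, 18]. The lower bounds use the familiar device of grouping clauses [1, 5]. For $p=\infty$ they also combine expander walks [2] with limited independence, as Rabani and Shpilka [19] do to construct hitting sets for halfspaces.

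Section 2 describes the model, Section 3 the algorithms and Section 4 the hardness results. The appendix contains the proofs.

**Notation.** We write $q$ for the conjugate exponent of $p$ and set $\bar q=\max\{2,q\}$. The rows of $T(x)$ are $t_i(x)^\top$. The all-ones vector is $\mathbf e$, the unit vectors are $\mathbf e_a$, and $\mathbb I_S$ is the 0–1 indicator of a set $S$. The Borel probability distributions on $\Xi$ form the set $\mathcal P_0(\Xi)$. Logarithms are to base 2.

## 2 Model Formulation

We translate the mean to the origin and consider

$$
\mathcal P=\big\{\mathbb P\in\mathcal P_0(\Xi):\ \mathbb E_{\mathbb P}[\tilde\xi]=0,\ \ \mathbb E_{\mathbb P}[\mathbf d(\tilde\xi)]\le\sigma\big\}.\tag{2}
$$

Here $\Xi$ is closed and convex with $0\in\operatorname{int}\Xi$, the function $\mathbf d:\mathbb R^k\to\mathbb R^d$ has convex components, and $\mathbf d(0)<\sigma$. Since the mean is fixed, we may subtract an affine function from $\mathbf d$ and assume that $\mathbf d\ge0$, $\mathbf d(0)=0$ and $\sigma>0$.

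For a tolerance $\omega\ge0$, define the unsafe scenarios and the worst-case risk by

$$
\mathcal U_\omega(x)=\{\xi\in\Xi:\ t_i(x)^\top\xi\ge u_i(x)+\omega\text{ for some }i\},\qquad
V_\omega(x)=\sup_{\mathbb P\in\mathcal P}\mathbb P[\tilde\xi\in\mathcal U_\omega(x)].
$$

We omit the subscript when $\omega=0$, so the chance constraint reads $V(x)\le\epsilon$. Strong duality for moment problems [11, Lemma 7] states that

$$
V(x)=\inf_{\alpha,\ \beta,\ \gamma\ge0}\big\{\alpha+\sigma^\top\gamma:\ \alpha+\beta^\top\xi+\gamma^\top\mathbf d(\xi)\ge\mathbb I_{\mathcal U(x)}(\xi)\ \ \forall\xi\in\Xi\big\}.\tag{3}
$$

We call $\mathcal P$ *radial* if $d=1$ and

$$
\Xi=\{\xi:\|\xi\|_p\le R\},\qquad \mathbf d(\xi)=\varphi(\|\xi\|_p),\tag{4}
$$

where $R\in(0,\infty]$ and $\varphi:\mathbb R_+\to\mathbb R_+$ is convex, vanishes at 0 and is not identically zero. For $v>0$ we then set $r(v)=\max\{r\in[0,R]:\varphi(r)\le v\}$, which is positive and finite.

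The approximation scheme needs only the following roundness condition.

**(R)** We are given $p\in(1,\infty)$, $\kappa\ge1$ and a matrix $F$ of full column rank such that

1. $\|F\xi\|_p\le1$ implies $\xi\in\Xi$ and $\mathbf d(\xi)\le\sigma$;
2. $\mathbb E_{\mathbb P}\|F\tilde\xi\|_p\le\kappa$ for all $\mathbb P\in\mathcal P$.

By Jensen's inequality, a radial set with $1<p<\infty$ satisfies (R) with $F=I/r(\sigma)$ and $\kappa=1$. More generally, suppose that $\mathcal P$ imposes $s$ conditions of the form (4) on vectors $F_1\tilde\xi,\dots,F_s\tilde\xi$, with a common $p$, and that the kernels of the $F_j$ intersect trivially. Scaling each $F_j$ in the same way and stacking the matrices gives (R) with $\kappa=s$. This covers ellipsoidal supports centered at the mean, total variance bounds, and higher moments or Huber losses of a Mahalanobis distance. Bounds on a full covariance matrix, or on each coordinate separately, are not covered with dimension-free parameters.

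**Definition 1** (Approximation Factor). *An algorithm has factor $\rho$ with tolerance $\omega$ if it either returns $x\in\mathcal X$ with $V_\omega(x)\le\rho\epsilon$ or correctly reports that (1) is infeasible.*

To optimize, add $c^\top x\le v$ to $\mathcal X$ and bisect on $v$. If (1) is feasible, this yields a decision with $V_\omega(x)\le\rho\epsilon$ whose cost exceeds the optimal value of (1) by at most any prescribed amount. Our algorithms assume $\mathcal X\neq\emptyset$, which a linear program can check.

When we count convex programs, we assume that they are solved exactly. Statements about *running time* refer to the Turing model. There $p$ is a fixed rational number or $\infty$, the data are rational, and $\varphi$ is piecewise linear. A tolerance $\omega>0$ is part of the input, and $L$ is the binary length of the input.

## 3 Approximation Guarantees

### 3.1 Convex Reformulations

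Ignoring the mean leaves a single moment constraint, which gives a convex problem [21]. A symmetrization argument bounds the resulting loss.

**Proposition 1** (Factor Two). *Let $\mathcal P$ be radial and $\epsilon<1/2$. Every $x$ with $V(x)\le\epsilon$ satisfies*

$$
r\big(\sigma/(2\epsilon)\big)\,\|t_i(x)\|_q\le u_i(x)\qquad\forall i=1,\dots,m,\tag{5}
$$

*and every solution of (5) satisfies $V_\omega(x)\le2\epsilon$ for all $\omega>0$.*

For $\epsilon\ge1/2$ the factor 2 is trivial. The next result shows that no small union of convex sets improves on it, whatever the norm.

**Proposition 2** (Size of Reformulations). *Let $\Xi=\mathbb R^k$ and $\mathbf d(\xi)=\|\xi\|$ for an arbitrary norm. Let $m=k+1$, and let the decision $x=(T,u)$ range over the cube $\mathcal X$ of arrays with entries in $[-1,1]$. If $1\le\rho<1/\epsilon$ and the convex sets $C_1,\dots,C_N$ satisfy*

$$
\{x\in\mathcal X:V(x)\le\epsilon\}\ \subseteq\ C_1\cup\dots\cup C_N\ \subseteq\ \{x\in\mathcal X:V(x)\le\rho\epsilon\},
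$$

*then $N\ge(2/\rho)^k$.*

In particular, a mixed-binary convex formulation with factor $\rho<2$ needs at least $k\log(2/\rho)$ binary variables. Our scheme avoids this obstacle by choosing its convex subproblems adaptively, depending on the polytope $\mathcal X$ and the cost threshold.

### 3.2 The Approximation Scheme

Assume (R), fix $\delta\in(0,1]$, and set $\zeta=\delta/8$ and $\eta=\zeta/\kappa$. We may assume that $(1+\delta)\epsilon<1$, since otherwise any $x\in\mathcal X$ can be returned.

The multipliers $\alpha$ and $\gamma$ in (3) can be enumerated. Let $\mathcal G$ contain all pairs $(\alpha,\gamma)$ such that $\alpha,\sigma_1\gamma_1,\dots,\sigma_d\gamma_d$ are nonnegative integer multiples of $\zeta\epsilon/(d+1)$ with sum at most $(1+2\zeta)\epsilon$.

**Lemma 1.** *We have $|\mathcal G|\le(30/\delta)^{d+1}$. If $V(x^\star)\le\epsilon$, then there are $(\alpha,\gamma)\in\mathcal G$ and $\beta^\star$ with $\|\beta^\star\|_q\le1$ such that*

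$$
f^\star(\xi):=\alpha+\gamma^\top\mathbf d(\xi)+2\epsilon\,\beta^{\star\top}F\xi\ \ge\ \mathbb I_{\mathcal U(x^\star)}(\xi)\qquad\forall\xi\in\Xi .
$$

A grid for $\beta^\star$ would be exponentially large. We instead maintain an estimate of $\beta^\star$ and correct it in directions where it is too small. Define $\Psi(\theta)=(Q^p+\|\theta\|_p^p)^{1/p}$, where $Q=(p-1)/\eta$ if $p\ge2$ and $Q=(4/\eta)^{q-1}$ if $p<2$. Set

$$
N=\begin{cases}128(p-1)\kappa^2/\delta^2&\text{if }p\ge2,\\ (32\kappa/\delta)^q&\text{if }p<2.\end{cases}\tag{6}
$$

**Lemma 2** (Mistake Bound). *Let $\|\beta^\star\|_q\le1$, $\theta_0=0$ and $\theta_j=\theta_{j-1}+w_j$ with $\|w_j\|_p\le1$. If $(\beta^\star-\nabla\Psi(\theta_{j-1}))^\top w_j\ge\eta$ for $j=1,\dots,n$, then $n\le N$.*

For each $(\alpha,\gamma)\in\mathcal G$, the algorithm explores a tree with root $\theta=0$ down to depth $\lfloor N\rfloor$. At node $\theta$ it sets $\beta=\nabla\Psi(\theta)$ and forms the convex function

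$$
g(\xi)=\alpha+\zeta\epsilon+\gamma^\top\mathbf d(\xi)+2\epsilon\big(\beta^\top F\xi+2\eta\|F\xi\|_p\big).
$$

To *branch on* a scenario $\xi\ne0$ means to create the child $\theta+F\xi/\|F\xi\|_p$. Zero scenarios are ignored. With the compact set $\Xi'=\{\xi\in\Xi:\eta\epsilon\|F\xi\|_p\le1\}$, the node is processed as follows.

1. Minimize $g$ over $\Xi'$. If the minimum is negative, branch on a minimizer and skip Step 2.
2. Let $U=\{\xi\in\Xi':g(\xi)\le1\}$ and solve the robust program
$$
\min_{x\in\mathcal X}\ \max_{i}\ \max_{\xi\in U}\ \big(t_i(x)^\top\xi-u_i(x)\big)\tag{7}
$$
together with its dual. If the value is negative, return a minimizer and stop. Otherwise the dual solution provides $\xi_1,\dots,\xi_m\in U$ such that, for every $x\in\mathcal X$, at least one of them lies in $\mathcal U(x)$. Branch on each of them.

If no node returns a decision, the algorithm reports infeasibility.

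**Theorem 1** (Approximation Scheme). *Under (R), the algorithm has factor $1+\delta$ with tolerance 0. It solves at most*

$$
2(N+1)\,m^{N}\,(30/\delta)^{d+1}
$$

*convex programs, with $N$ given by (6) and a primal–dual pair counted once.*

This bound depends neither on $k$, nor on the number of decisions, nor on $\epsilon$. The constants in (6) are large, and we do not claim that the scheme is practical as stated.

**Corollary 1** (Running Time). *For radial ambiguity sets and each fixed rational $\delta\in(0,1]$, the factor $1+\delta$ is achievable in time $O(L^{C\delta^{-\bar q}})$ if $1<p<\infty$, and in time $O(L^{C\delta^{-2}\log L})$ if $p=\infty$. The constant $C$ depends only on $p$.*

## 4 Complexity Analysis

We consider three classes of radial instances. Each violates only one of the conditions of [11].

| Class | Violates | Support | Dispersion $\varphi(r)$ | Matrix $T$ |
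|---|---|---|---|---|
| $\mathcal C_D$ | (D′) | $\mathbb R^k$ | $r+\Lambda\max\{r-1,0\}$, $\Lambda>0$ | constant |
| $\mathcal C_S$ | (S′) | unit $\ell_p$-ball | $r$ | constant |
| $\mathcal C_T$ | (T) | $\mathbb R^k$ | $r$ | affine in $x$ |

Throughout this section, $\epsilon\in(0,1/2]$ is an arbitrary fixed rational number.

### 4.1 A Common Reduction

As in [11], we start from the following strongly NP-hard problem and use the chance constraint to force decisions to be nearly binary.

> **Integer Programming Feasibility.**
> **Instance.** An integer matrix $A$ with $n$ columns and an integer vector $b$.
> **Question.** Does $Az\le b$ have a solution $z\in\{0,1\}^n$?

To obtain a gap, we arrange that a fractional variable makes two antipodal scenarios unsafe. The mean then does not restrict their probability. For a binary decision, in contrast, the unsafe scenarios of small dispersion all lie on one side of a hyperplane through the mean. Part of the dispersion budget must then be spent on balancing them.

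**Definition 2** (Sign Systems). *A sign system consists of vectors $s_1,\dots,s_n\in\{0,\pm1\}^k$ with exactly $M$ nonzero entries each, where $M^{1/p}$ is an integer. We require $M=1$ if $p=1$ and $M=k$ if $p=\infty$. Put $w_a=s_a/M^{1/p}$ and $v_a=s_a/M^{1/q}$. The system realizes $z\in\{0,1\}^n$ with margin $y$ if some $\beta$ with $\|\beta\|_q\le1$ satisfies*

$$
(2z_a-1)\,w_a^\top\beta\ge y\qquad\forall a=1,\dots,n .
$$

The vectors $w_a$ and $v_a$ are rational, and $\|w_a\|_p=\|v_a\|_q=v_a^\top w_a=1$.

Our instances have decisions $z\in[0,1]^n$ with $Az\le b$. Write $z_a^+=z_a$ and $z_a^-=1-z_a$, and let $\nu,\tau>0$ be small. In the classes $\mathcal C_D$ and $\mathcal C_S$, the $2n$ safety conditions are

$$
\pm v_a^\top\tilde\xi<1+\nu(\tau-z_a^\pm).\tag{8}
$$

In the class $\mathcal C_T$, we add decisions $t_a^\pm\in[-2,2]^k$ subject to $\pm w_a^\top t_a^\pm=z_a^\pm$, and the safety conditions are

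$$
(t_a^\pm)^\top\tilde\xi<z_a^\pm+\nu(\tau-z_a^\pm).\tag{9}
$$

**Lemma 3** (Gap Reduction). *Fix a rational $y\in(0,1]$, a factor $1\le\rho<1+y$ and one of the three classes. Given $(A,b)$ and a sign system, one can choose $\nu,\tau,\sigma,\Lambda$ and $\omega>0$ such that:*

1. *if $Az\le b$ has a binary solution that is realized with margin $y$, then (1) is feasible;*
2. *if $Az\le b$ has no binary solution, then $V_\omega(x)>\rho\epsilon$ for all $x\in\mathcal X$.*

*The construction time, and all numerators and denominators, are bounded by a polynomial in $k$ and the unary size of $(A,b)$. The degree of this polynomial is an absolute constant.*

It remains to find sign systems that realize many binary vectors with a large margin.

### 4.2 Intractability of the 1-Norm

For $p=1$, the unit vectors realize every binary vector with margin 1. Proposition 1 is therefore the best possible.

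**Theorem 2.** *Let $p=1$ and $1\le\rho<2$. In each of the classes $\mathcal C_D$, $\mathcal C_S$ and $\mathcal C_T$, achieving the factor $\rho$ is strongly NP-hard.*

### 4.3 Optimality of the Exponent for $1<p<\infty$

We use ETH in the form given by the sparsification lemma [13]: there is $s_0>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $h$ clauses in time $O(2^{s_0h})$.

**Lemma 4.** *For each rational $p\in(1,\infty)$ there is $c_p>0$ with the following property. For all $n,K\ge1$, one can construct in time polynomial in $n$ a sign system with $k=O(n)$ that realizes every binary vector with at most $K$ ones with margin $c_pK^{-1/\bar q}$.*

**Theorem 3.** *Assume ETH and let $p\in(1,\infty)$ be rational. There is $c>0$ such that, for every sufficiently small $\delta>0$ and each of the classes $\mathcal C_D$, $\mathcal C_S$ and $\mathcal C_T$, no algorithm achieves the factor $1+\delta$ in time $O(L^{c\delta^{-\bar q}})$.*

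In particular, ETH excludes any scheme whose running time is a function of $\delta$ times a fixed polynomial in $L$.

### 4.4 Intractability of the $\infty$-Norm

For $p=\infty$, the number of ones that can be realized with a fixed margin grows like $\log k$.

**Lemma 5.** *Let $p=\infty$, and split $n=Jn_0$ indices into $J$ blocks of size $n_0\ge2$. In each case below there is a sign system with $k\le n_0^4C_0^J$ that can be constructed in time polynomial in this bound.*

1. *For every $B\ge1$, all binary vectors with at most $B$ ones per block are realized with margin $1/(5\sqrt B)$. Here $C_0$ is an absolute constant.*
2. *For a given $y\in(0,1)$, all binary vectors with exactly one 1 per block are realized with margin $y$. Here $C_0$ depends only on $y$.*

**Theorem 4.** *Assume ETH and let $p=\infty$. For every $\delta\in(0,1)$ there is $a_\delta>0$ such that, in each of the classes $\mathcal C_D$, $\mathcal C_S$ and $\mathcal C_T$, no algorithm achieves the factor $1+\delta$ in time $O(L^{a_\delta\log L})$. For $\delta\le1/10$ one can take $a_\delta=c\delta^{-2}$, with $c>0$ independent of $\delta$.*

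Under ETH, the best polynomial-time factor is thus exactly 2 for both polyhedral norms, although every factor $1+\delta$ is attainable in quasi-polynomial time for $p=\infty$.

## Appendix: Proofs

**Proof of Proposition 1.** Write $r=r(\sigma/(2\epsilon))$. If (5) fails, some $\xi\in\mathcal U(x)$ has $\|\xi\|_p<r$. Convexity and $\varphi(0)=0$ give $\varphi(\|\xi\|_p)<\sigma/(2\epsilon)$. Place a mass slightly larger than $\epsilon$ at each of $\pm\xi$, and the remaining mass at 0. This distribution lies in $\mathcal P$, so $V(x)>\epsilon$.

If (5) holds, every $\xi\in\mathcal U_\omega(x)$ has $r<\|\xi\|_p\le R$, and hence $\varphi(\|\xi\|_p)>\sigma/(2\epsilon)$. Markov's inequality gives $V_\omega(x)\le2\epsilon$. ∎

**Proof of Proposition 2.** The argument is a many-point version of the midpoint obstruction in [16]. Rescale the norm so that $\sigma=\epsilon$. All balls and distances below refer to the dual norm $\|\cdot\|_*$. Fix $\eta\in(0,1)$ with $(\rho+\eta)\epsilon<1$.

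We first show that if $u>0$ and $V(T,u)\le\rho\epsilon$, then the points $t_i/u_i$ lie in a ball of radius $\rho+\eta$. Choose $(\alpha,\beta,\gamma)$ feasible in (3) with $\alpha+\epsilon\gamma\le(\rho+\eta)\epsilon$. Then $0\le\alpha<1$, and homogeneity gives $\beta^\top\xi+\gamma\|\xi\|\ge0$ for all $\xi$. It follows that

$$
\beta^\top\xi+\gamma\|\xi\|\ge(1-\alpha)\,t_i^\top\xi/u_i\qquad\forall\xi .
$$

Indeed, this is clear if $t_i^\top\xi\le0$, and otherwise we rescale $\xi$ so that $t_i^\top\xi=u_i$. Hence $\|t_i/u_i-\beta/(1-\alpha)\|_*\le\gamma/(1-\alpha)\le\rho+\eta$.

Now let $y_1,y_2,\dots$ be a finite $\eta$-net within the ball of radius 2 about the origin, and let $\Lambda=4m/\eta$. Define the decision $x^j$ by $u_i=\Lambda^{2ij}$ and $t_i=u_iy_j$, and scale all these decisions by a common factor so that they lie in $\mathcal X$. Every safety condition of $x^j$ reads $y_j^\top\xi<1$. Since $\|\xi\|+y_j^\top\xi/2\ge\max\{0,y_j^\top\xi\}$, Markov's inequality gives $V(x^j)\le\epsilon$.

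Suppose that $x^{j_1},\dots,x^{j_n}$ lie in the same convex piece, where $j_1<\dots<j_n$ and $n\le m$. Take their convex combination with weights proportional to $\Lambda^{-c_l}$, where $c_1=0$ and $c_{l+1}-c_l=(2l+1)(j_{l+1}-j_l)$. In this combination, $t_i/u_i$ is the average of the $y_{j_l}$ with weights proportional to $\Lambda^{2ij_l-c_l}$. From $l$ to $l+1$ the exponent changes by

$$
(2i-2l-1)(j_{l+1}-j_l),
$$

which is at least 1 for $l<i$ and at most $-1$ for $l\ge i$. For $i\le n$, the weight of $y_{j_i}$ thus exceeds every other weight by a factor of at least $\Lambda$. Hence $\|t_i/u_i-y_{j_i}\|_*\le4m/\Lambda=\eta$.

Consequently, any $k+1$ or fewer net points whose decisions share a piece lie in a ball of radius $\rho+2\eta$. By Helly's theorem, the same holds for all net points whose decisions lie in that piece. So $N$ balls of radius $\rho+3\eta$ cover the ball of radius 2. Compare volumes and let $\eta\to0$. ∎

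**Proof of Lemma 1.** The elements of $\mathcal G$ correspond to tuples of $d+1$ nonnegative integers with sum at most $G=\lfloor(d+1)(2+1/\zeta)\rfloor$. Their number is

$$
\binom{G+d+1}{d+1}\le\big(e(3+1/\zeta)\big)^{d+1}\le(30/\delta)^{d+1}.
$$

Choose $(\alpha,\beta,\gamma)$ feasible in (3) for $x^\star$ with $\alpha+\sigma^\top\gamma\le(1+\zeta)\epsilon$. Evaluating the constraint at $\xi=0$ gives $\alpha\ge0$. If $\|F\xi\|_p\le1$, part 1 of (R) gives $-\beta^\top\xi\le\alpha+\sigma^\top\gamma\le2\epsilon$. Thus $|\beta^\top\xi|\le2\epsilon\|F\xi\|_p$ for all $\xi$. By the Hahn–Banach theorem, $\beta=2\epsilon F^\top\beta^\star$ for some $\beta^\star$ with $\|\beta^\star\|_q\le1$.

Round $\alpha$ and each $\sigma_j\gamma_j$ up to the grid. This adds at most $\zeta\epsilon$ to their sum, and it preserves the inequality because $\mathbf d\ge0$. ∎

**Proof of Lemma 2.** We claim that

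$$
\Psi(\theta+w)\le\Psi(\theta)+\nabla\Psi(\theta)^\top w+\eta/2\qquad\text{whenever }\|w\|_p\le1.\tag{10}
$$

For $p\ge2$, differentiation and Hölder's inequality give

$$
w^\top\nabla^2\Psi(\theta)w\le(p-1)\Psi(\theta)^{1-p}\sum_i|\theta_i|^{p-2}w_i^2\le(p-1)/Q=\eta
$$

at every $\theta$, which implies (10).

For $p<2$, the map $a\mapsto\operatorname{sgn}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant 2. Integrating in each coordinate gives

$$
\Psi(\theta+w)^p\le\Psi(\theta)^p+p\Psi(\theta)^{p-1}\nabla\Psi(\theta)^\top w+2 .
$$

By concavity of the $p$-th root, $\Psi(\theta+w)$ exceeds its linear approximation by at most $2Q^{1-p}=\eta/2$. This proves (10).

Summing (10) along the sequence yields

$$
\beta^{\star\top}\theta_n\le\Psi(\theta_n)\le Q+\sum_{j=1}^n\nabla\Psi(\theta_{j-1})^\top w_j+\frac{n\eta}2\le Q+\beta^{\star\top}\theta_n-\frac{n\eta}2 .
$$

Hence $n\le2Q/\eta\le N$. ∎

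**Proof of Theorem 1.** We first justify Step 2. Since $g(0)\le(1+3\zeta)\epsilon<1$, the set $U$ is nonempty, compact and convex. The inner maximum in (7) equals the maximum of

$$
\sum_i\big(t_i(x)^\top\chi_i-\lambda_iu_i(x)\big)
$$

over the compact convex set $\{(\lambda,\chi):\lambda\ge0,\ \mathbf e^\top\lambda=1,\ \chi_i\in\lambda_iU\ \forall i\}$. This expression is affine in $x$ and linear in $(\lambda,\chi)$. If the value of (7) is nonnegative, the minimax theorem provides $\lambda$ and $\chi_i=\lambda_i\xi_i$ with $\xi_i\in U$ for which the sum is nonnegative on all of $\mathcal X$. For each $x\in\mathcal X$, some $i$ then satisfies $t_i(x)^\top\xi_i\ge u_i(x)$.

Next, suppose that a node returns $x$. We show that

$$
g(\xi)+\eta\epsilon\|F\xi\|_p\ge\mathbb I_{\mathcal U(x)}(\xi)\qquad\forall\xi\in\Xi.\tag{11}
$$

On $\Xi'$ this holds because $g\ge0$ there and $U\cap\mathcal U(x)=\emptyset$. For $\xi\in\Xi\setminus\Xi'$, put $r=\eta\epsilon\|F\xi\|_p>1$. Then $\xi/r\in\Xi'$, and convexity gives

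$$
g(\xi)\ge r\,g(\xi/r)-(r-1)g(0)\ge1-r,
$$

so (11) holds again. Taking expectations in (11) and using part 2 of (R), we obtain

$$
V(x)\le(1+2\zeta)\epsilon+\zeta\epsilon+5\eta\kappa\epsilon=(1+\delta)\epsilon .
$$

Finally, suppose that $x^\star$ is feasible in (1) but that no node returns a decision. Consider the tree for the pair $(\alpha,\gamma)$ of Lemma 1. At each node, one of the generated scenarios satisfies

$$
g(\xi)<f^\star(\xi)+\zeta\epsilon.\tag{12}
$$

In Step 1 this follows from $g(\xi)<0\le f^\star(\xi)$. In Step 2, some $\xi_i$ lies in $\mathcal U(x^\star)$, and then $g(\xi_i)\le1\le f^\star(\xi_i)$.

Inequality (12) is equivalent to $(\beta^\star-\beta)^\top F\xi>2\eta\|F\xi\|_p$. In particular, $\xi\ne0$. Following such scenarios from the root produces $\lfloor N\rfloor+1$ vectors that satisfy the hypothesis of Lemma 2, a contradiction.

Each tree has at most $(N+1)m^N$ nodes, and each node solves at most two programs. Lemma 1 bounds the number of trees. ∎

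**Proof of Corollary 1.** For $1<p<\infty$, condition (R) holds with $\kappa=1$. For $p=\infty$, it holds with the exponent $p'=\max\{2,\lceil\log k\rceil\}$, $F=I/r(\sigma)$ and $\kappa=2$, because $\|\xi\|_\infty\le\|\xi\|_{p'}\le2\|\xi\|_\infty$. Thus $N=O(\delta^{-\bar q})$ in the first case and $N=O(\delta^{-2}\log L)$ in the second. It suffices to process each node in polynomial time, with polynomially many children.

*Rounding.* In the norms of (R), take $\beta$ to be a rational vector within $\eta/4$ of $\nabla\Psi(\theta)$. Replace $F\xi/\|F\xi\|_p$ with a point $w$ of a fixed rational grid that lies in the unit ball and within $\eta/4$ of it. Since $\|\nabla\Psi\|_q\le1$, inequality (12) still gives $(\beta^\star-\nabla\Psi(\theta))^\top w\ge2\eta-\eta/4-\eta/2\ge\eta$. The proof of (11) is valid for any $\beta$.

*Optimizing over $\Xi'$ and $U$.* We have $g(0)\le1-2\zeta$, and $g$ has Lipschitz constant $2^{\operatorname{poly}(L)}$. Both sets therefore lie between balls about the origin with radii $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Both have polynomial-time weak membership tests. A convex function that can be evaluated in polynomial time can be minimized over such a set, to any accuracy given in binary, in polynomial time [9, Theorem 4.3.13]. Shrinking the output towards the origin and rounding gives a nearly optimal point that lies in the set and on a fixed grid of mesh $2^{-\operatorname{poly}(L)}$.

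*Step 1.* We can thus either certify that $g\ge0$ on $\Xi'$ or find $\xi\in\Xi'$ with $g(\xi)<\zeta\epsilon$. Such a point satisfies (12).

*Step 2.* Run the ellipsoid method for rational polyhedra [9, Theorem 6.4.1]. Answer a query $x\notin\mathcal X$ with a violated inequality of $\mathcal X$. For a query $x\in\mathcal X$, compute grid points $\xi_i\in U$ that maximize $t_i(x)^\top\xi$ over $U$ up to $\omega/2$.

If $t_i(x)^\top\xi_i\le u_i(x)$ for all $i$, return $x$. Then $U\cap\mathcal U_\omega(x)=\emptyset$, and the proof of (11) gives $V_\omega(x)\le(1+\delta)\epsilon$. Otherwise use a violated inequality $t_i(x)^\top\xi_i\le u_i(x)$ as a cut.

The cuts have uniformly polynomial encoding length, so the method stops after polynomially many queries. If it accepts none of them, its run is also a valid run for the polyhedron defined by $\mathcal X$ and the generated cuts, and this polyhedron is empty. For every $x\in\mathcal X$, one of the generated scenarios then lies in $\mathcal U(x)$. We branch on all of them. ∎

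**Proof of Lemma 3.** Fix a rational $\rho'\in(\rho,1+y)$, and in this proof set $\zeta=(1+y-\rho')/2$. Choose a rational $\nu\in(0,\zeta]$ such that, for all $a$,

$$
v_a^\top\xi\ge1-\nu\ \text{ and }\ \|\xi\|_p\le1+\nu\quad\Longrightarrow\quad\|\xi-w_a\|_p\le\zeta.\tag{13}
$$

Such a choice is possible in each case.

- If $p=1$, the coordinate on which $s_a$ is supported deviates by at most $\nu$. The other coordinates have total absolute value at most $2\nu$. So $\nu=\zeta/3$ works.
- If $p=\infty$, the $k$ numbers $1+\nu-s_{aj}\xi_j$ are nonnegative and sum to at most $2k\nu$. So $\nu=\zeta/(2k)$ works.
- If $1<p<\infty$, the vectors $w_a$ and $\xi/(1+\nu)$ lie in the unit ball. Testing with $v_a$ shows that their midpoint has norm at least $1-\nu$. Uniform convexity of $\ell_p$ provides a $\nu$ that depends only on $p$ and $\zeta$.

Set

$$
\tau=\frac1{4+2\max_i\sum_j|A_{ij}|},\qquad \omega=\nu\tau,\qquad \Lambda=\frac2{\nu\tau},\qquad \sigma=\rho'\epsilon<1 .
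$$

These choices satisfy the asserted size bounds.

To prove part 2, let $x\in\mathcal X$. If every $z_a$ were within $2\tau$ of $\{0,1\}$, rounding would change each entry of $Az$ by less than 1. By integrality this would give a binary solution. So some $a$ has $z_a^+,z_a^-\ge2\tau$. By (8) or (9), both $w_a$ and $-w_a$ then lie in $\mathcal U_\omega(x)$. In all three classes, $\mathcal P$ contains the distribution with mass $\sigma/2$ at each of $\pm w_a$ and mass $1-\sigma$ at 0. Hence $V_\omega(x)\ge\sigma>\rho\epsilon$.

To prove part 1, let $\beta$ realize the binary solution $z$, so that $\pm w_a^\top\beta\ge y$ whenever $z_a^\pm=1$. The function

$$
f(\xi)=\varphi(\|\xi\|_p)+\beta^\top\xi
$$

is nonnegative, and its expectation is at most $\sigma=\rho'\epsilon$ under every $\mathbb P\in\mathcal P$. By Markov's inequality, it suffices to show that $f\ge\rho'$ on $\mathcal U(x)$.

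Consider first $\mathcal C_D$ and $\mathcal C_S$, and let $\xi$ be unsafe. If $\|\xi\|_p\ge1+\nu\tau$, we are in the class $\mathcal C_D$, and $f(\xi)\ge\Lambda\nu\tau=2$. Otherwise the violated condition in (8) must have $z_a^\pm=1$. Applying (13) to $\pm\xi$ gives $\|\xi\mp w_a\|_p\le\zeta$, and so

$$
f(\xi)\ge(1-\zeta)+(y-\zeta)=\rho' .
$$

In the class $\mathcal C_T$, set $t_a^\pm=0$ if $z_a^\pm=0$. The corresponding condition in (9) is never violated. If $z_a^\pm=1$, set

$$
t_a^\pm=\frac{\beta\pm v_a}{1\pm w_a^\top\beta}.
$$

This vector lies in $[-2,2]^k$ and satisfies $\pm w_a^\top t_a^\pm=1$. If $\xi$ violates the corresponding condition, then $(t_a^\pm)^\top\xi\ge1-\nu$, and

$$
f(\xi)\ge(\beta\pm v_a)^\top\xi\ge(1+y)(1-\nu)\ge\rho' .\qquad∎
$$

**Proof of Theorem 2.** Take $s_a=\mathbf e_a$. Every $z\in\{0,1\}^n$ is realized with margin 1 by $\beta=2z-\mathbf e$. By Lemma 3, an algorithm with factor $\rho<2$ returns a decision if and only if $Az\le b$ has a binary solution. ∎

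**Proof of Lemma 4.** Let $p_0$ be the numerator of $p$. Then $M^{1/p}$ is an integer whenever $M$ is a power of $2^{p_0}$. Let $z$ have at most $K$ ones.

If $p\le2$, take $M=2^{p_0}$ and $s_a=(\mathbf e_a,\mathbf e)\in\mathbb R^n\times\mathbb R^{M-1}$. The vector $\beta=(2z,-\mathbf e_1)/(3K^{1/q})$ satisfies

$$
\|\beta\|_q\le1,\qquad w_a^\top\beta=\frac{2z_a-1}{3M^{1/p}K^{1/q}} .
$$

If $p>2$, let $M$ be the least power of $2^{p_0}$ with $M\ge2n$. Let $H_1,\dots,H_n$ be distinct rows of the Sylvester–Hadamard matrix of order $M/2$, and take $s_a=(H_a,\mathbf e)\in\mathbb R^M$. Set

$$
\beta=\frac{\big(2\sum_az_aH_a,\ -\mathbf e\big)}{2M^{1/q}\sqrt K}.
$$

Since $q<2$ and the rows are orthogonal,

$$
\|\beta\|_q\le M^{1/q-1/2}\|\beta\|_2\le\sqrt{\frac{4K+1}{8K}}\le1,\qquad w_a^\top\beta=\frac{2z_a-1}{4\sqrt K}.\qquad∎
$$

The proofs of Theorems 3 and 4 use the following standard encoding.

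**Lemma 6.** *Given a 3-CNF formula with $h$ clauses and an integer $K\ge1$, let $n_1=8^{\lceil h/K\rceil}$. In time polynomial in $Kn_1$, one can construct a system $Az\le b$ with data in $\{0,\pm1\}$ and with $K$ groups of $n_1$ variables. It has a binary solution if and only if the formula is satisfiable, and every binary solution has exactly one 1 in each group.*

*Proof.* Split the clauses into $K$ groups of size at most $\lceil h/K\rceil$. After adding dummy variables, each group involves $3\lceil h/K\rceil$ Boolean variables. Introduce one component of $z$ for each group and each assignment to its variables. Require the components of each group to sum to 1. Set a component to 0 if its assignment falsifies a clause of its group. Finally, require any two components with inconsistent assignments to sum to at most 1. ∎

**Proof of Theorem 3.** For small $\delta$, let $K=\lfloor(c_p/(2\delta))^{\bar q}\rfloor$. By Lemma 4, every binary solution of the system in Lemma 6 is realized with margin $2\delta$. Apply Lemma 3 with $\rho=1+\delta$ and a rational $y\in(\delta,2\delta]$. Any algorithm with factor $1+\delta$ then decides satisfiability.

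The instance has length and construction time $O(2^{Ch/K})$. Here $C$ does not depend on $\delta$, although the implied constant may. Let $\delta$ be small enough that $a:=s_0K/C\ge1$. A running time of $O(L^a)$ would decide satisfiability in time $O(2^{s_0h})$, contradicting ETH. Since $K=\Omega(\delta^{-\bar q})$, the claim follows. ∎

The proof of Lemma 5 relies on the hitting property of expander walks [2]. We include the short argument.

**Lemma 7.** *For every $\vartheta\in(0,1)$ there is $\Delta$ with the following property. If $|\Omega|$ is a perfect square and $J\ge1$, one can list at most $|\Omega|\Delta^J$ points of $\Omega^J$, in time polynomial in this bound, so that the list meets every product $G_1\times\dots\times G_J$ with $|G_j|\ge\vartheta|\Omega|$ for all $j$.*

*Proof.* The Margulis–Gabber–Galil graph on $\Omega$ is explicit and 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ [12, Theorem 8.2]. A suitable power of it has constant degree $\Delta$ and nontrivial eigenvalues of absolute value less than $\vartheta\Delta/2$. By the expander mixing lemma [12, Lemma 2.5], any two vertex sets of density at least $\vartheta/2$ are then joined by an edge.

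List all walks with $J$ vertices. Let $E_j\subseteq G_j$ be the set of endpoints of walks in $G_1\times\dots\times G_j$, so that $E_1=G_1$. If $E_j$ has density at least $\vartheta/2$, the vertices with no neighbor in $E_j$ have density less than $\vartheta/2$. Hence $E_{j+1}$ also has density at least $\vartheta/2$. By induction, $E_J\ne\emptyset$. ∎

**Proof of Lemma 5.** In case 1, let $\vartheta=1/2$. In case 2, let $\vartheta\le(1-y)/4$ be a fixed power of $1/2$. Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max\{n_0,1/\vartheta\}$ elements, and let $S\subseteq\mathbb F$ be an additive subgroup of density $\vartheta$. Identify the positions $a$ within a block with distinct elements of $\mathbb F$.

Let $\Omega$ be the set of polynomials over $\mathbb F$ of degree at most 3. For $\pi\in\Omega$, put $\chi_a(\pi)=1$ if $\pi(a)\in S$, and $\chi_a(\pi)=-1$ otherwise. Under the uniform distribution on $\Omega$, the $\chi_a$ are 4-wise independent and equal 1 with probability $\vartheta$.

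Let $\Gamma$ be the list of Lemma 7 for the density $\vartheta/6$. Our vectors have one coordinate for each $(\pi_1,\dots,\pi_J)\in\Gamma$ and one extra coordinate. The vector $s_{j,a}$ for position $a$ of block $j$ has the entries $\chi_a(\pi_j)$, and its extra entry is 1. Since $|\Omega|\le(2n_0/\vartheta)^4$, the bounds on $k$ and on the construction time hold.

*Case 1.* Fix real coefficients $c=(c_{j,a})$, let $c_j$ be the part of $c$ in block $j$, and put $Z_j=\sum_ac_{j,a}\chi_a$. Adding a constant from $\mathbb F\setminus S$ to $\pi$ reverses all signs, so $Z_j$ is symmetric. By 4-wise independence, $\mathbb EZ_j^2=\|c_j\|_2^2$ and $\mathbb EZ_j^4\le3\|c_j\|_2^4$. The Paley–Zygmund inequality, applied to $Z_j^2$, gives

$$
\Pr\big[Z_j\ge\|c_j\|_2/2\big]\ \ge\ \frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}\ \ge\ \frac\vartheta6 .
$$

This bound is trivial if $c_j=0$. Some point of $\Gamma$ therefore satisfies

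$$
\sum_{j,a}c_{j,a}\chi_a(\pi_j)\ \ge\ \frac12\sum_j\|c_j\|_2\ \ge\ \frac{c^\top z}{2\sqrt B},
$$

where the last step uses the Cauchy–Schwarz inequality in each block.

As $c$ was arbitrary, the separation theorem provides a probability vector $\lambda$ on $\Gamma$ under which $\chi_a(\pi_j)$ has mean $z_{j,a}/(2\sqrt B)$ for all $j$ and $a$. The vector $\beta=\frac45\big(\lambda,-\frac1{4\sqrt B}\big)$ then satisfies $\|\beta\|_1\le1$ and $s_{j,a}^\top\beta=(2z_{j,a}-1)/(5\sqrt B)$.

*Case 2.* Let $a_j$ be the position of the 1 in block $j$. Let $\Gamma'$ consist of the points of $\Gamma$ with $\chi_{a_j}(\pi_j)=1$ for all $j$. Fix a probability vector $c$ on the pairs $(j,a)$ with $a\ne a_j$, and define

$$
G_j=\Big\{\pi\in\Omega:\ \chi_{a_j}(\pi)=1,\quad \sum_{a\ne a_j:\ \chi_a(\pi)=1}c_{j,a}\le2\vartheta\sum_{a\ne a_j}c_{j,a}\Big\}.
$$

By pairwise independence and Markov's inequality, $G_j$ has density at least $\vartheta/2$. So at some point of $\Gamma'$, the pairs $(j,a)$ with $a\neq a_j$ and $\chi_a(\pi_j)=1$ have total $c$-weight at most $2\vartheta$.

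The minimax theorem now yields a probability vector $\lambda$ on $\Gamma'$ under which each event $\{\chi_a(\pi_j)=1\}$ with $a\ne a_j$ has probability at most $2\vartheta$. Extend $\lambda$ by zeros to obtain $\beta$. Then $\|\beta\|_1=1$, $s_{j,a_j}^\top\beta=1$, and $s_{j,a}^\top\beta\le-1+4\vartheta\le-y$ for $a\ne a_j$. ∎

**Proof of Theorem 4.** If $\delta\le1/10$, let $B=\lfloor(10\delta)^{-2}\rfloor$. Case 1 of Lemma 5 then gives a margin of at least $2\delta$, and we fix a rational $y\in(\delta,2\delta]$. If $\delta>1/10$, let $B=1$ and use case 2 with a rational $y\in(\delta,1)$.

Given a formula with $h$ clauses, set $J=\lceil\sqrt{h/B}\,\rceil$ and apply Lemma 6 with $K=JB$. Form $J$ blocks of $B$ groups each, so that $n_0=Bn_1$. Every binary solution has exactly $B$ ones per block and is therefore realized with margin $y$. By Lemma 3, any algorithm with factor $1+\delta$ decides satisfiability.

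We have $\log n_1\le3\sqrt{h/B}+3$ and $\log k\le4\log n_0+J\log C_0$. Hence both $\log L$ and the logarithm of the construction time are at most $C\sqrt{h/B}+O(1)$ for fixed $\delta$. The constant $C$ is absolute if $\delta\le1/10$, and it depends on $\delta$ otherwise.

Set $a_\delta=s_0B/(2C^2)$. A running time of $O(L^{a_\delta\log L})$ would decide satisfiability in time $2^{s_0h/2+O(\sqrt h)}$, contradicting ETH. For $\delta\le1/10$ we have $B\ge\delta^{-2}/200$, which gives the last assertion. ∎
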